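# Normal Rounding, Homogeneous Equations, and the Exact Degree of Infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much homogeneous linear equations in $\pm1$ variables can be violated when a semidefinite solution is rounded by the signs of a normal vector. Rows are scaled to have $\ell_1$ norm one, and violation is measured in mean square. We show that (a) an equation satisfied by the relaxation has violation at most $1/9$, and no rounding can guarantee less; (b) with triangle inequalities the sharp bound is $\frac14-\frac3{2\pi}\arcsin\frac13=0.0877\ldots$; (c) both bounds extend to explicit curves for inconsistent systems, the first being the exact integrality gap curve of the relaxation; and (d) under the Unique Games Conjecture, improving the second curve by a constant is NP-hard. We also give weighted graphs on which rounding at the sample median yields, with probability close to 1, at most about half the maximum bisection. This disproves a conjecture of Bertsimas and Ye.

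**Key words.** Boolean least squares, semidefinite relaxation, randomized rounding, integrality gap, graph bisection

## 1 Introduction

Let $a_1,\ldots,a_m\in\Re^n$ satisfy $\|a_i\|_1=1$, and let $w_1,\ldots,w_m$ be nonnegative weights of sum one. We study the boolean least squares problem

$$
\text{(LS)}\qquad
\begin{aligned}
Z_{LS}=\ \text{Minimize}\quad & q(x):=\sum_{i=1}^m w_i(a_i'x)^2\\
\text{subject to}\quad & x_j^2=1,\ j=1,\ldots,n.
\end{aligned}
$$

The number $q(x)\in[0,1]$ measures the infeasibility of $x$ in the system $a_i'x=0$.

Three examples will recur. The single row $a=e/n$, where $e$ is the all-ones vector, is the constraint of graph bisection. Rows $\frac12(e_j+e_l)$, where $e_j$ is the $j$th unit vector, give the weight of the uncut edges of a graph. Rows with four entries $\frac14$ ask that given quadruples be split evenly.

Bertsimas and Ye [2] round a semidefinite solution $X$ to the sign vector $\hat x$ of a sample from $N(0,X)$, and they bound the resulting degree of infeasibility. For a nonnegative row with $a'Xa=0$ their bound is
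$$\mathrm E[(a'\hat x)^2]\le 1-\alpha=0.1214\ldots,$$
where $\alpha=0.8785\ldots$ is the constant of Goemans and Williamson [5]. For the bisection row this estimate is due to Frieze and Jerrum [4]. Halperin and Zwick [6] sharpened it under triangle inequalities; for sign rounding their estimate is about $0.116$. These bounds were steps in the analysis of other objectives. We ask about the infeasibility itself: *what is its true worst case, and can any other rounding make it smaller?*

A single cardinality constraint can be met almost exactly by using higher levels of the Lasserre hierarchy (Raghavendra and Tan [13]; Austrin, Benabbas and Georgiou [1]). Our subject is systems with any number of equations, and we claim no new ratio for maximum bisection. For constraints of bounded arity, Raghavendra [12] gave an algorithm that is optimal under the Unique Games Conjecture, but its guarantee is not explicit. O'Donnell and Wu [10] determined the optimal curve for max-cut. We know of no such determination for (LS), whose rows have arbitrary lengths and coefficients.

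The results of the paper are the following.

1. We prove $\mathrm E[(a'\hat x)^2]\le\Phi_3(a'Xa)$ for an explicit function with $\Phi_3(0)=1/9$. Under triangle inequalities we prove the same with a function $\Phi_4$, where $\Phi_4(0)=0.0877\ldots$. The two constants are attained by the equilateral triangle and the regular tetrahedron. The second is the complement of the constant $0.912\ldots$ known from three-variable constraints ([2, Theorem 3] and Zwick [14]), which thus governs equations of every length.

2. We show that sign rounding is optimal at every value of the relaxation. The function $\Phi_3$ is the integrality gap curve of the basic relaxation. Under the Unique Games Conjecture, $\Phi_4$ is the approximation threshold of (LS). These lower bounds are short deductions from Feige and Schechtman [3] and Khot, Kindler, Mossel and O'Donnell [7]; the main work is in the upper bounds.

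3. Bertsimas and Ye proposed to remove the infeasibility in graph bisection by cutting the sample at its median, and conjectured a ratio close to $0.878$. We show that on weighted graphs the ratio is at most $1/2$, even when the relaxation has a unique optimum.

## 2 Two semidefinite relaxations

Let $Q=\sum_iw_ia_ia_i'$. The basic relaxation of (LS) is

$$
\text{(SDP)}\qquad Z_{SD}=\min\{\langle Q,X\rangle:\ X\succeq0,\ x_{jj}=1,\ j=1,\ldots,n\}.
$$

The relaxation (TR), with value $Z_{TR}$, also imposes the triangle inequalities
$$
\sigma_i\sigma_jx_{ij}+\sigma_i\sigma_lx_{il}+\sigma_j\sigma_lx_{jl}\ge-1
$$
for all distinct $i,j,l$ and all signs $\sigma_i,\sigma_j,\sigma_l$. The matrix $xx'$ is feasible for every boolean $x$, so $Z_{SD}\le Z_{TR}\le Z_{LS}$.

Following [2], Heuristic H1 draws a vector from $N(0,X)$ and returns its sign vector $\hat x$. This has the same distribution as the hyperplane rounding of [5]. Sheppard's formula [2, Proposition 2] states that
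$$
\mathrm E[\hat x_i\hat x_j]=K(x_{ij}),\qquad K(t):=\frac2\pi\arcsin t. \tag{1}
$$

We now define the two curves. Recall that
$$\alpha=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)},$$
with the minimum attained at $\theta^*=2.331\ldots>2\pi/3$. For $\lambda\ge\alpha$ put
$$
G(\theta)=\lambda(1-\cos\theta)-\frac{2\theta}\pi,\qquad M=\max_{0\le\theta\le\pi}G(\theta),\qquad \eta=\arcsin\frac2{\pi\lambda}.
$$
The function $G$ decreases on $[0,\eta]$, increases on $[\eta,\pi-\eta]$, and then decreases. Since $G(\theta^*)\ge0=G(0)$, its maximum is attained at $\bar\theta:=\pi-\eta$. For $\lambda=\alpha$ we have $\bar\theta=\theta^*$ and $M=0$. For $\lambda>\alpha$ we have $\bar\theta>\theta^*$ and $M>0$.

Let $\varphi(s)=\frac2\pi\arcsin\sqrt s$. If $s=\cos^2(\theta/2)$, then $\varphi(s)=1-\theta/\pi$ and $\varphi(s)-\lambda s=1-\lambda+G(\theta)/2$. Hence
$$
c(\lambda):=\max_{0\le s\le1}\big(\varphi(s)-\lambda s\big)=1-\lambda+\frac M2=\frac{\eta-\tan(\eta/2)}\pi. \tag{2}
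$$
The function $c$ is continuous and strictly decreasing, with
$$c(\alpha)=1-\alpha,\qquad c(3/\pi)=0.1106\ldots,\qquad c(4/\pi)=0.0813\ldots.$$
Set
$$
\gamma_3=\tfrac13+\tfrac23K(-\tfrac12)=\tfrac19,\qquad \gamma_4=\tfrac14+\tfrac34K(-\tfrac13)=0.0877\ldots,
$$
and define $\lambda_k$ by $c(\lambda_k)=\gamma_k$ for $k=3,4$. Then
$$
\alpha<\lambda_3<3/\pi<\lambda_4<4/\pi. \tag{3}
$$
Finally, let
$$
\Phi_k(s)=\min_{\alpha\le\lambda\le\lambda_k}\big(c(\lambda)+\lambda s\big),\qquad 0\le s\le1. \tag{4}
$$

Each $\Phi_k$ is concave and increasing. Every line in (4) lies above $\varphi$ and touches it at $\cos^2(\bar\theta/2)$. As $\lambda$ grows from $\alpha$ to $\lambda_k$, this point decreases continuously from a value $s^*$ to a value $s_k$. To the left of $s_k$ the steepest line is lowest, and to the right of $s^*$ the flattest is. Therefore
$$
\Phi_k(s)=\begin{cases}\gamma_k+\lambda_ks,&0\le s\le s_k,\\[2pt] \frac2\pi\arcsin\sqrt s,& s_k\le s\le s^*,\\[2pt] 1-\alpha(1-s),&s^*\le s\le1.\end{cases} \tag{5}
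$$
Numerical values are given in Section 5.

## 3 The infeasibility of normal rounding

Fix a row $a$ with $\|a\|_1=1$, and write a feasible $X$ as the Gram matrix of unit vectors. Multiply the $j$th vector by the sign of $a_j$ and give it weight $|a_j|$. Then delete the vectors of weight zero and merge equal vectors, adding their weights.

The result is a *configuration*: distinct unit vectors $v_1,\ldots,v_r$ with positive weights $p_1,\ldots,p_r$ of sum one. Write $t_{ij}=v_i'v_j=\cos\theta_{ij}$ and $z=\sum_ip_iv_i$. Since $K$ is odd, (1) gives
$$
s:=a'Xa=\|z\|^2,\qquad I:=\mathrm E[(a'\hat x)^2]=\sum_{i,j}p_ip_jK(t_{ij}).
$$
Now fix $\lambda$. We have $K(\cos\theta)-\lambda\cos\theta=1-\lambda+G(\theta)$, so by (2),
$$
I-c(\lambda)-\lambda s=V-\frac M2,\qquad\text{where } V:=\sum_{i,j}p_ip_jG(\theta_{ij}). \tag{6}
$$
Our task is therefore to prove $V\le M/2$. For $\lambda=\alpha$ this holds because $G\le0$, which is the argument of [2, 4]. For larger $\lambda$ a termwise estimate is not enough.

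Call a configuration *extreme* if its weights maximize $V$ over all probability vectors, the $v_i$ being fixed. Maximizing over the weights and deleting those that vanish turns any configuration into an extreme one, without decreasing $V$. The next lemma is the weight-shifting argument of Motzkin and Straus [9].

**Lemma 1** *In an extreme configuration, for all $i$ and all $j\ne i$:*

**(a)** $\sum_lp_lG(\theta_{il})=V$ *and* $G(\theta_{ij})\ge0$.

**(b)** $t_{ij}<\frac12$ *if* $\lambda<\frac43$, *and* $t_{ij}<0$ *if* $\lambda<1$.

**Proof.** Moving weight $\varepsilon$ from $j$ to $i$ changes $V$ by
$$2\varepsilon\sum_lp_l\big(G(\theta_{il})-G(\theta_{jl})\big)-2\varepsilon^2G(\theta_{ij}).$$
This is nonpositive for small $\varepsilon$ of either sign, which gives (a). For (b), note that $G$ is convex on $[0,\pi/2]$, with $G(0)=0$, $G(\pi/3)=\lambda/2-2/3$ and $G(\pi/2)=\lambda-1$. So $G<0$ on $(0,\pi/3]$ in the first case, and on $(0,\pi/2]$ in the second. ■

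### 3.1 The basic relaxation

**Theorem 1** *Let $X\succeq0$ have unit diagonal and let $\|a\|_1=1$. The output of Heuristic H1 satisfies:*

**(a)** $\mathrm E[(a'\hat x)^2]\le\Phi_3(a'Xa)$.

**(b)** *If $a'Xa=0$, then $\mathrm E[(a'\hat x)^2]\le\frac19$. Equality holds exactly when the configuration consists of three vectors of weight $\frac13$ at mutual angles $2\pi/3$.*

We need two lemmas. In both, $\alpha<\lambda\le\lambda_3$, so that $M>0$, $c(\lambda)\ge\frac19$ and $\lambda<3/\pi<1$.

**Lemma 2** *An extreme configuration with $V\ge M/2$ has at most three vectors.*

**Proof.** Lemma 1(a) gives $M/2\le V\le(1-p_i)M$, so every $p_i\le\frac12$. With (2) it also gives
$$
\sum_jp_j\big(K(t_{ij})-\lambda t_{ij}\big)=1-\lambda+V\ge\frac19>\frac3{10}\Big(1-\frac2\pi\Big).
$$
For $j\ne i$ we have $t_{ij}<0$, and hence $K(t_{ij})\le\frac2\pi t_{ij}$. The left side is therefore at most $(1-\frac2\pi)p_i-(\lambda-\frac2\pi)v_i'z$. Consequently
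$$
v_i'z<\beta\Big(p_i-\frac3{10}\Big),\qquad\text{where }\beta:=\frac{\pi-2}{\pi\lambda-2}>\pi-2>\frac98. \tag{7}
$$
Averaging (7) with the weights $p_i$ yields $\|z\|^2<\beta\big(\sum_ip_i^2-\frac3{10}\big)$.

For a lower bound on $\|z\|$, put $d_i=\max\{\frac3{10}-p_i,0\}$, $D=\sum_id_i^2$ and $y=\sum_id_iv_i$. Distinct vectors have negative inner products, so $\|y\|^2\le D$. By (7), $y'z\le-\beta D$. Thus
$$0\le\|z+\beta y\|^2\le\|z\|^2-\beta^2D.$$
Comparing the two bounds on $\|z\|^2$ and using $\beta>\frac98$, we get
$$
\sum_i\Big(p_i^2-\frac98d_i^2\Big)>\frac3{10}. \tag{8}
$$

On the other hand,
$$p_i^2-\frac98d_i^2\le\frac7{10}p_i-\frac1{10}.$$
Indeed, the right side minus the left is $\frac18(p_i+\frac1{10})^2$ when $p_i\le\frac3{10}$, and is $(\frac12-p_i)(p_i-\frac15)$ when $\frac3{10}\le p_i\le\frac12$. Summing and using (8) gives $\frac3{10}<\frac{7-r}{10}$, that is, $r<4$. ■

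Whenever $G(\theta)\ge0$, define $\psi(\theta)\in[0,\pi]$ by
$$G(\theta)=\frac M2\big(1-\cos\psi(\theta)\big).$$

**Lemma 3** *Let $\theta_1,\theta_2,\theta_3\in(\pi/2,\pi]$ satisfy $G(\theta_i)\ge0$ and $\theta_1+\theta_2+\theta_3\le2\pi$. Then*
$$\psi(\theta_1)+\psi(\theta_2)+\psi(\theta_3)\le2\pi,$$
*and equality requires $\theta_1=\theta_2=\theta_3=2\pi/3$.*

**Proof.** Let $\theta_0=2\pi/3$ and $y_0=G(\theta_0)$. By (2),
$$
y_0=\frac32\Big(\lambda-\frac89\Big)\le\frac32\big(\lambda-1+c(\lambda)\big)=\frac34M. \tag{9}
$$
The function $G$ increases strictly on $[\pi/2,\bar\theta]$, from a negative value to $M$. Let $\theta_-$ be its zero there. The smallest $\theta_i$ is at most $\theta_0$, so $y_0\ge0$. If $y_0=0$, then all three angles equal $\theta_0$ and the sum in question is $0$.

Assume now that $y_0>0$. By (9), $\psi(\theta_0)\le2\pi/3$. We show that $\psi$ lies below its tangent at $\theta_0$.

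Define $h$ on $[0,M]$ by
$$h(G(\theta))=-2G''(\theta)=-2\lambda\cos\theta,\qquad\theta_-\le\theta\le\bar\theta.$$
Its derivative $h'(G(\theta))=2\lambda\sin\theta/(\lambda\sin\theta-2/\pi)$ increases with $\theta$. So $h$ is convex, and therefore so is
$$H(y)=\int_0^1h\big(y+u(M-y)\big)\,du.$$
Since $G'(\bar\theta)=0$,
$$\big(M-G(\theta)\big)H(G(\theta))=\int_\theta^{\bar\theta}-2G''G'=G'(\theta)^2.$$
Differentiating the definition of $\psi$ gives $G'=\sqrt{G(M-G)}\,\psi'$. Hence
$$
\psi'(\theta)^2=\frac{H(G(\theta))}{G(\theta)},\qquad\theta_-<\theta<\bar\theta. \tag{10}
$$

We next compare $H(y_0)$ with $H(M)=2\lambda C$, where $C=-\cos\bar\theta$. From $\bar\theta>2\pi/3$ and $\sin\bar\theta>2/3$ we have $\frac12<C<\frac45$. The number $H(y_0)$ is the mean of $-2\lambda\cos\theta$ on $[\theta_0,\bar\theta]$ under the density proportional to $G'$.

Write $\theta=\theta_0+u(\bar\theta-\theta_0)$. Since $G'$ is concave and vanishes at $u=1$, the ratio $G'/(1-u)$ is nondecreasing in $u$. The mean of $u$ is therefore at least its mean under the density $2(1-u)$, which is $\frac13$. By concavity, $-\cos\theta\ge\frac12+u(C-\frac12)$. Thus
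$$
H(y_0)\ge2\lambda\,\frac{1+C}3>2\lambda\,\frac{3C}4=\frac34H(M). \tag{11}
$$

Let $\omega=\psi'(\theta_0)>0$. The convex function $H(y)-\omega^2y$ vanishes at $y_0$ by (10), and is negative at $M$ by (9) and (11). It is therefore positive on $[0,y_0)$ and negative on $(y_0,M]$. By (10), $\psi'>\omega$ on $(\theta_-,\theta_0)$ and $\psi'<\omega$ on $(\theta_0,\bar\theta)$. It follows that
$$
\psi(\theta)\le\frac{2\pi}3+\omega\Big(\theta-\frac{2\pi}3\Big)
$$
on $[\theta_-,\bar\theta]$, strictly if $\theta\ne\theta_0$. The strict inequality persists beyond $\bar\theta$, because $\psi\le\pi=\psi(\bar\theta)$. Adding the inequalities for $\theta_1,\theta_2,\theta_3$ proves the lemma. ■

**Proof of the theorem.** Let $\alpha<\lambda\le\lambda_3$, and consider an extreme configuration with $V\ge M/2$. Since $V>0$, Lemma 2 gives $r=2$ or $r=3$. If $r=2$, then $V\le2p_1p_2M\le M/2$.

Suppose $r=3$. The mutual angles of three unit vectors sum to at most $2\pi$, so by Lemma 1 we may apply Lemma 3. Increase the three numbers $\psi(\theta_{ij})$ within $[0,\pi]$, if necessary, until their sum is $2\pi$. They are then the mutual angles of three unit vectors $u_1,u_2,u_3$ in the plane, and
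$$
V\le\frac M2\sum_{i,j}p_ip_j(1-u_i'u_j)=\frac M2\Big(1-\Big\|\sum_ip_iu_i\Big\|^2\Big)\le\frac M2. \tag{12}
$$
Hence $V\le M/2$ for every configuration. Part (a) follows from (4) and (6).

For (b), suppose $s=0$ and $I=\frac19$, and take $\lambda=\lambda_3$. Then $V=M/2$, so the configuration is itself extreme. If $r=2$, then $s=0$ forces an antipodal pair with equal weights, for which $I=0$. Thus $r=3$, and equality holds throughout (12).

No angle was increased, so Lemma 3 gives $\theta_{ij}=2\pi/3$ for all $i\ne j$. The $u_i$ are then equally spaced, and $\sum_ip_iu_i=0$ forces equal weights. Conversely, this configuration has $I=\gamma_3=\frac19$. ■

Part (b) has a geometric form, since $\sum p_ip_j\theta_{ij}=\frac\pi2(1-I)$. Choose two edges of a closed oriented polygon, in any dimension, independently and with probabilities proportional to their lengths. The expected angle between their directions is at least $80^\circ$, the value for the equilateral triangle.

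### 3.2 The relaxation with triangle inequalities

**Theorem 2** *Let $X\succeq0$ have unit diagonal and satisfy the triangle inequalities, and let $\|a\|_1=1$. The output of Heuristic H1 satisfies:*

**(a)** $\mathrm E[(a'\hat x)^2]\le\Phi_4(a'Xa)$.

**(b)** *If $a'Xa=0$, then $\mathrm E[(a'\hat x)^2]\le\gamma_4$. The regular tetrahedron with equal weights attains this bound.*

**Proof.** Let $\alpha<\lambda\le\lambda_4$, and write $c=c(\lambda)$ and $\mu=M/2=c+\lambda-1$. Suppose $V>\mu$. Deleting vectors preserves the inequalities $t_{ij}+t_{il}+t_{jl}\ge-1$, so we may assume that the configuration is extreme. Put $\delta=V-\mu>0$ and
$$N_{ij}=\mu-G(\theta_{ij})=c+\lambda t_{ij}-K(t_{ij}).$$
Then $N_{ii}=\mu$ and $N_{ij}\ge-\mu$. By Lemma 1 and (3), $\sum_lp_lN_{il}=-\delta$ for every $i$, and $t_{ij}<\frac12$ for $i\ne j$.

Let $\kappa=K'(-\frac13)=3/(\pi\sqrt2)$, so that $\frac23<\kappa<\alpha$. We claim that
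$$K(t)\le K(-\tfrac13)+\kappa(t+\tfrac13),\qquad -1\le t\le\tfrac12.$$
On $[-1,0]$ this follows from concavity. In particular the right side is nonnegative at $0$. On $[0,\frac12]$ convexity gives $K(t)\le\frac23t\le\kappa t$, which proves the claim.

Since $\mu+3\big(c-\frac\lambda3-K(-\frac13)\big)=4(c-\gamma_4)\ge0$, the claim yields
$$
N_{ij}\ge-\frac\mu3+(\lambda-\kappa)\Big(t_{ij}+\frac13\Big),\qquad i\ne j. \tag{13}
$$
The triangle inequalities now give $\mu+N_{ij}+N_{il}+N_{jl}\ge0$ for distinct $i,j,l$. For $l=i$ or $l=j$, the same expression equals $2(\mu+N_{ij})$. Averaging over $l$ with the weights $p_l$, we find
$$
\mu+N_{ij}-2\delta\ge2(p_i+p_j)(\mu+N_{ij}).
$$
As $\delta>0$ and $\mu+N_{ij}\ge0$, this forces $p_i+p_j<\frac12$ for all $i\ne j$. Such pairs exist, because $V>0$.

It follows that $P:=\sum_ip_i^2\le\frac14$. This is clear if the largest weight $p_1$ is at most $\frac14$. Otherwise $\frac14<p_1<\frac12$, and
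$$P\le p_1^2+(\tfrac12-p_1)(1-p_1)=\tfrac14+2(p_1-\tfrac14)(p_1-\tfrac12)<\tfrac14.$$

Finally, (13) gives
$$
\begin{aligned}
-\delta=\sum_{i,j}p_ip_jN_{ij}&\ge\mu P-\frac\mu3(1-P)+(\lambda-\kappa)\Big(s-P+\frac{1-P}3\Big)\\
&=(\lambda-\kappa)s+\frac{1-4P}3\,(1-c-\kappa).
\end{aligned}
$$
The last expression is nonnegative, since $s\ge0$ and $1-c\ge\alpha>\kappa$. This contradiction shows that $V\le M/2$, and (a) follows.

The regular tetrahedron has all off-diagonal inner products equal to $-\frac13$, so it satisfies the triangle inequalities. With equal weights it has $s=0$ and $I=\gamma_4$. ■

Jensen's inequality turns the two theorems into guarantees for (LS).

**Corollary 1** *Applied to an optimal solution of (SDP), Heuristic H1 gives $\mathrm E[q(\hat x)]\le\Phi_3(Z_{SD})$. Applied to an optimal solution of (TR), it gives $\mathrm E[q(\hat x)]\le\Phi_4(Z_{TR})\le\Phi_4(Z_{LS})$.*

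Since $\Phi_4$ is Lipschitz, solving (TR) approximately gives expected value at most $\Phi_4(Z_{LS})+\varepsilon$ in polynomial time.

The theorems hold for every feasible $X$, so they also apply when the equations are side constraints of another objective, as in [2].

**Corollary 2** *Let $X\succeq0$ have unit diagonal, and let $a\in\Re^n$ satisfy $a'Xa=0$. Then*
$$
\sqrt{\mathrm E[(a'\hat x)^2]}\le\tfrac13\|a\|_1\le\tfrac13\|a\|\,\|\hat x\|.
$$
*Under the triangle inequalities, $\frac13$ may be replaced by $\sqrt{\gamma_4}=0.2962\ldots$. Both constants are sharp.*

Thus the constants $\sqrt{(\pi-2)/\pi}=0.602\ldots$ and $0.3493$ of [2, Theorems 4(b) and 5(b)] both improve to $\frac13$.

### 3.3 Optimality of the rounding

Both lower bounds use *mixtures*. To mix two instances, place them on disjoint sets of variables and multiply their weights by $\tau$ and $1-\tau$. The values $Z_{LS}$ and $Z_{SD}$ of the mixture are the corresponding convex combinations. The *trivial instance*, with the single row $e_1$, has $Z_{SD}=Z_{LS}=1$.

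**Theorem 3** *For every $s\in[0,1]$, the supremum of $Z_{LS}$ over all instances with $Z_{SD}\le s$ equals $\Phi_3(s)$.*

**Proof.** Corollary 1 gives the upper bound. The single row $\frac13(1,1,1)$ has $Z_{SD}=0$ and $Z_{LS}=\frac19$, which settles $s=0$.

We use the following theorem of Feige and Schechtman [3] (see also [10]). For $\theta^*\le\theta<\pi$ and $\varepsilon>0$, there is a graph of total weight one whose max-cut relaxation has value at least $\frac12(1-\cos\theta)-\varepsilon$, and whose cuts all have weight at most $\theta/\pi+\varepsilon$.

Assign to each edge $\{j,l\}$ of this graph the row $\frac12(e_j+e_l)$, with the weight of the edge. For $s=\cos^2(\theta/2)$, the resulting instance has $Z_{SD}\le s+\varepsilon$ and $Z_{LS}\ge\varphi(s)-\varepsilon$.

This covers the middle piece of (5). Mixing the instance for $s_3$ with the row $\frac13(1,1,1)$ covers the first piece. Mixing the instance for $s^*$ with the trivial instance covers the last. For $s>0$, apply these constructions at $s-\varepsilon$ and let $\varepsilon\to0$. ■

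The next theorem assumes the Unique Games Conjecture, a proof of which has been announced in [11].

**Theorem 4** *Assume the Unique Games Conjecture. For every $s\in[0,1)$ and every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish instances with $Z_{LS}\le s+\varepsilon$ from instances with $Z_{LS}\ge\Phi_4(s)-\varepsilon$. This holds even when each row has at most four nonzero entries.*

**Proof.** We recall the max-cut reduction of [7], whose analysis uses the Majority Is Stablest theorem [8]. Its input is a unique game on a bipartite graph with sides $U$ and $W$, regular on $U$, with $L$ labels and bijections $\sigma_{uw}$.

For $-1<\rho<0$ it builds a weighted graph $\Gamma_\rho$ on $W\times\{-1,1\}^L$. To draw an edge, choose a uniform $u\in U$ and independent uniform neighbors $w_1,w_2$ of $u$. Choose strings $y^1,y^2$ whose coordinate pairs are independent, with uniform marginals and correlation $\rho$. Join the two nodes $(w_j,\,y^j\circ\sigma_{uw_j})$.

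It is proved in [7] that for every $\varepsilon'>0$ there is a $\delta>0$ with the following properties.

- If the game has value at least $1-\delta$, then $\Gamma_\rho$ has a cut of weight at least $\frac12(1-\rho)-\varepsilon'$.
- If the game has value at most $\delta$, then every cut has weight at most $\frac1\pi\arccos\rho+\varepsilon'$.

Taking $\rho=2s-1$ and converting edges to rows as before proves the theorem for $s_4\le s\le s^*$.

For $s=0$, choose four independent neighbors $w_1,\ldots,w_4$ of $u$, and four strings $y^1,\ldots,y^4$. Independently in each coordinate, their four entries form one of the six sign patterns of sum zero, chosen uniformly. The row is the average of the unit vectors of the four nodes $(w_j,\,y^j\circ\sigma_{uw_j})$, and its weight is its probability.

Any two of these four nodes are distributed as an edge of $\Gamma_{-1/3}$. Writing $\mathrm{cut}(x)$ for the cut weight in that graph, we obtain
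$$q(x)=\tfrac14+\tfrac34\big(1-2\,\mathrm{cut}(x)\big)=1-\tfrac32\,\mathrm{cut}(x).$$
So $Z_{LS}\le\frac32\varepsilon'$ in the first case, and $Z_{LS}\ge\gamma_4-\frac32\varepsilon'$ in the second.

For the first linear piece of (5), mix the instances for $0$ and $s_4$ built from the same game. For the last, mix the instance for $s^*$ with the trivial instance. Rational approximation of $\rho$ and of the mixing weights introduces an arbitrarily small error. ■

## 4 The order statistics heuristic for graph bisection

The maximum bisection problem asks for the largest weight $Z_{GB}$ of a cut with equal sides. Its relaxation in [2] is the max-cut relaxation with the additional constraint $e'Xe=0$.

Heuristic H3 of [2] samples from $N(0,X)$, with $X$ optimal, and puts the nodes with the $n/2$ largest coordinates on one side. We allow ties to be broken in any way. Let $Z_H$ be the weight of the resulting bisection. It is conjectured in [2] that this heuristic achieves a ratio close to $0.878$.

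**Theorem 5** *For every $\varepsilon\in(0,1)$ there is a graph with nonnegative weights whose bisection relaxation has a unique optimal solution, and for which*
$$\Pr\big(Z_H\le(\tfrac12+\varepsilon)Z_{GB}\big)\ge1-\varepsilon.$$

**Proof.** Write $u(\theta)=(\cos\theta,\sin\theta)$, and let $\zeta=\pi\varepsilon/4$. Choose an integer $k$ so large that $\delta=\arccos(1-\frac9{2k})<\zeta$. We assign a planar vector to each node:

- three *anchors*, at $u(0)$ and $u(\pm2\pi/3)$;
- four nodes at $\pm u(\zeta)$ and $\pm u(-\zeta)$;
- a *cluster* of $2k$ nodes, half at $u(\delta)$ and half at $u(-\delta)$;
- $2k-9$ nodes at $u(\pi)$.

These $n=4k-2$ vectors sum to zero, so their Gram matrix is feasible. Join each of the two antipodal pairs in the second group by a *heavy* edge of weight one. Some bisection cuts both, so $Z_{GB}\ge2$.

We add light edges to make this matrix the unique optimum. The anchors sum to zero. For every other node, its vector plus a suitable nonnegative combination of the anchors is zero. Let $b\ge0$ run over the coefficient vectors of these relations. For each $b$, add weight $\tau b_ib_j$ to every pair $\{i,j\}$, where $\tau>0$ is so small that the total added weight is at most $\varepsilon$.

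The edges coming from $b$ contribute $\frac\tau4(\|b\|_1^2-b'Xb)$ to the objective. Our Gram matrix maximizes each of these contributions, and also that of each heavy edge. Hence it is optimal, and every optimal $X$ has $b'Xb=0$ for all $b$. These equations determine the anchors up to an isometry, and then all the other vectors. The optimum is therefore unique.

The sampled coordinate of a node at $u(\theta)$ is $R\cos(\xi-\theta)$, where $R>0$ and $\xi$ is uniform on the circle. With probability $1-4\zeta/\pi=1-\varepsilon$, the angle $\xi$ is farther than $\zeta$ from every multiple of $\pi/2$. In that case $\cos(\xi-\theta)$ is strictly monotone and of constant sign for $\theta\in[-\zeta,\zeta]$.

Suppose the sign is positive. One of the nodes at $u(\zeta)$ and $u(-\zeta)$ then has a coordinate strictly below those of all cluster nodes. So does its heavy neighbor, whose coordinate is negative. The cluster has more than $n/2$ nodes, so it meets the lower side of the bisection. Both ends of this heavy edge are therefore on the lower side. The case of a negative sign is symmetric.

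Thus, with probability at least $1-\varepsilon$, one heavy edge is uncut, and $Z_H\le1+\varepsilon\le(\frac12+\varepsilon)Z_{GB}$. ■

By the union bound, taking the best of any fixed number of samples does not raise the worst-case ratio above $\frac12$.

## 5 Numerical values

The slopes and breakpoints in (5) are
$$\lambda_3\approx0.9517,\quad s_3\approx0.1283,\qquad\lambda_4\approx1.1853,\quad s_4\approx0.0782,\qquad s^*\approx0.1554.$$
Table 1 compares the two curves with the termwise bound $1-\alpha(1-s)$ given by the argument of [2, 4]. All three agree for $s\ge s^*$.

| $s$ | $1-\alpha(1-s)$ | $\Phi_3(s)$ | $\Phi_4(s)$ |
|---|---|---|---|
| 0 | 0.1214 | 0.1111 | 0.0877 |
| 0.025 | 0.1434 | 0.1349 | 0.1174 |
| 0.05 | 0.1654 | 0.1587 | 0.1470 |
| 0.1 | 0.2093 | 0.2063 | 0.2048 |

Table 1: Bounds on the mean squared violation when the relaxation has value $s$.
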